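# The Large-System Storage–Write–Repair Tradeoff for a Mutable State under Random Faults

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regenerating codes describe the cost of keeping a fixed file alive. The state of a running application is not fixed: its blocks are overwritten while failed servers are being regenerated.

We study a slotted system in which each server is erased independently in every slot and each block is overwritten at random, at a known rate. Repair is functional, and the sizes of messages and stored strings do not depend on the contents. When writers know only the content they write, we determine the exact tradeoff between storage, write traffic and repair traffic, over all codes and adaptive protocols, in the limit of many servers and large blocks. Coding across blocks or versions gains nothing. The optimal policy is of threshold type: a version is written with spare redundancy and is repaired only after it reaches a given age.

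When writers also know the content they replace, blocks are numerous and write traffic is not charged, we determine the exact storage–repair tradeoff for general stationary overwrite times. In that case coding across blocks does help, and it can make the repair traffic vanish at minimum storage.

## I. Introduction

A stateful container survives a crash because its state is saved on a distributed storage system. The storage servers fail too, often several at a time, and the lost redundancy has to be regenerated over the network.

De Pellegrini, El Azouzi, Silva and Hassani [1] posed regeneration as an optimal control problem, with one cost for activating storage servers and one for transferring data. They derived a threshold activation policy for a given repair code, one correlated fault and a state that does not change. The first two problems they leave open concern the frequency of state updates and repeated faults.

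These problems affect the choice of the code itself. Each write places fresh redundancy on the servers, and the effort spent repairing the previous version is lost. Since nobody knows which blocks will last, it is tempting to share parities and repair messages among them. One is thus led to a network coding problem with many sources, which appear and expire at random. The storage–bandwidth tradeoff of [2] does not apply to it.

In this work we solve that problem for large systems. Let $\kappa$ be the probability that a server survives a slot, and $\theta$ the probability that a block is left unchanged in it. Let $W$, $A$ and $R$ be the average write traffic, storage and repair traffic, per slot and per bit of state. Repair is functional and ends before the next fault, and all lengths are independent of the contents. We prove the following.

1. Suppose that writes are *blind*, i.e., a writer knows only the new content of its block. Then $(W,A,R)$ is achievable if and only if $W\ge1-\theta$ and, for all integers $\sigma\ge0$,
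$$
\theta^{\sigma}\kappa^{\sigma+1}A+\sum_{v=1}^{\sigma}\theta^{v-1}\Big[\min\{1-\theta,\kappa^vW\}+\kappa^v(1-\kappa^v)R\Big]\ge1. \tag{1}
$$
2. If blocks have different known values of $\theta$, the region is the weighted sum of their individual regions. Thus hot and cold data can be coded separately without loss. Every linear cost with positive prices is minimized by an age threshold policy.
3. Suppose that writes are *differential*, i.e., a writer also knows the content it replaces. For many blocks and uncharged write traffic, we find the exact region of pairs $(A,R)$. At minimum storage, the repair traffic can vanish exactly when $\theta\le\kappa$. With blind writes it cannot vanish at any finite storage.

Sec. II discusses earlier work and Sec. III defines the model. Sec. IV states the control problem and Sec. V solves it. Sec. VI evaluates the solution, and Sec. VII lists open questions. All proofs are in the Appendix.

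**Table I. Main notation**

| Symbol | Meaning |
|---|---|
| $B$, $n$, $T$ | state size, number of servers, number of slots |
| $\kappa$ | probability that a server survives a fault |
| $\beta_k$, $\theta_k$ | share of the state and persistence of class $k$ |
| $W$, $A$, $R$ | write traffic, storage, repair traffic |
| $c_0$, $c_1$, $c_2$ | their respective prices |
| $q_v$ | $\kappa^v(1-\kappa^v)$ |
| $j$, $s$ | age threshold and depth of a policy |

## II. Related Works

Dimakis et al. [2] found the functional repair tradeoff for a fixed file by means of information flow graphs. It was extended to simultaneous failures in [3], [4], and random failure orders were studied in [5]. These works prescribe the pattern of the repair transfers.

The closest results for unrestricted protocols are due to Luby [6]. He showed that a central repairer must read about $1/(2\beta)$ bits per erased bit as the storage overhead $\beta$ tends to zero. Luby and Richardson [7] matched this bound. Their file is fixed, and they charge reads, whereas we charge point-to-point messages. The cut in our converse for differential writes adapts the one in [6].

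Postponing repair is an established idea [8], [9], and repair thresholds for given codes are optimized in [10]. The cost of updating coded data is studied in [11]–[13], and the storage cost of concurrent versions in [14]. To our knowledge, the tradeoff between storage, write traffic and repair traffic under continuing writes and faults has not been determined before.

The telescoping argument behind our separation result comes from symmetrical multilevel diversity coding [15], [16]. Here the levels are not part of the problem data. They arise as Lagrange multipliers, which we show to be ordered by the overwrite rate. Separation is not automatic once repair is involved: Tian and Liu [17] showed that mixing contents can help in multilevel exact repair. Our constructions use random linear network coding [18].

## III. System Model

The state has $B$ bits and consists of $m$ classes. Class $k$ holds a rational fraction $\beta_k$ of the state and is divided into $M$ equal blocks. There are $n$ servers. Each slot $t=0,\dots,T-1$ has four steps.

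1. *Write.* All blocks are written in slot $0$. In each later slot, a block of class $k$ is left unchanged with probability $\theta_k\in(0,1)$, its *persistence*, and is overwritten otherwise. Every version is uniformly distributed. Its writer sends messages to the servers and plays no further role. Blind messages are functions of the new version. Differential messages may also depend on the replaced version.
2. *Repair.* The servers exchange a finite sequence of point-to-point messages. Each is a function of what its sender holds at that moment.
3. *Store.* Each server retains a string computed from what it holds, and forgets the rest.
4. *Fault.* Each server survives with probability $\kappa\in(0,1)$. Failed servers are replaced by empty ones.

All these random choices are independent. The *history* consists of the overwrite and fault patterns so far and a common random seed, and it is known to everyone. Senders, receivers, lengths and coding functions may depend arbitrarily on the history, but not on the contents. Codes may be nonlinear and may mix blocks and versions. In particular, a server may compute a parity update from old and new data and forward it, at the price of repair traffic.

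A protocol *succeeds* if, after each of the $T$ faults, the current state is correctly decoded from the strings of the survivors. Its rates $W$, $R$ and $A$ are the expected total numbers of bits written, exchanged and retained per slot, averaged over the horizon and divided by $B$. Working memory within a slot is not charged.

A triple $(W,A,R)\in\mathbb R_+^3$ is *achievable* if the following holds for every $\varepsilon>0$, all large $T$, and then all large $M$. There are $n$, $B$ and a protocol that succeeds with probability at least $1-\varepsilon$ and has rates at most $W+\varepsilon$, $A+\varepsilon$, $R+\varepsilon$. For blind writes, our proofs work for every $M\ge1$.

Writes are blind until Sec. V-C.

### A. Information dynamics

Number the blocks in order of nonincreasing persistence. Block $i$ has $b_i$ bits, persistence $\theta(i)$ and current version $Z_i$. For $v\ge1$, let $S_v$ contain each server independently with probability $\kappa^v$. Let $Y_S$ be everything currently held by the servers in $S$. For a given history, define
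$$
g_i(v)=\mathbb E_{S_v}\,I(Z_i;Y_{S_v}\mid Z_1,\dots,Z_{i-1}). \tag{2}
$$
This is the information about block $i$ that would remain after $v$ faults without repair. We do not condition on expired versions, so they act as noise in any symbol that still contains them.

The following quantities are expectations averaged over the slots:

- $W_i$ is the number of bits written for block $i$;
- $\kappa^vA_i(v)$ is the value of $g_i(v)$ after the store step;
- $q_vR_i(v)$ is the increase of $g_i(v)$ in the repair step, where $q_v=\kappa^v(1-\kappa^v)$.

**Lemma 1.** *Let a protocol succeed with probability at least $1-\varepsilon\ge1/2$, and put $\delta=\varepsilon+h_2(\varepsilon)$, where $h_2$ is the binary entropy. For every block, with $\theta=\theta(i)$, we have $W_i\ge(1-\theta-\delta)b_i$. Moreover, for all integers $0\le h\le\sigma$,*
$$
\theta^\sigma\kappa^{\sigma+1}A_i(\sigma+1)+\sum_{v=h+1}^{\sigma}\theta^{v-1}\kappa^vW_i+\sum_{v=1}^{\sigma}\theta^{v-1}q_vR_i(v)\ \ge\ \Big(\theta^h-\delta-\frac\sigma T\Big)b_i. \tag{3}
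$$

One can view $A_i(v)$ and $R_i(v)$ as the shares of storage and repair traffic that serve block $i$. The difficulty is that they depend on $v$: one symbol may serve one block after few faults and another after many. The next lemma limits such double use.

**Lemma 2.** *Let $(p_i)$ and $(\pi_i)$ be sequences of finitely supported probability laws on $\{1,2,\dots\}$, each stochastically nonincreasing in $i$. Then*
$$
\sum_i\sum_vp_i(v)A_i(v)\le AB,\qquad \sum_i\sum_v\pi_i(v)R_i(v)\le RB.
$$

## IV. Optimal Control Problem

Fix positive prices $c_0,c_1,c_2$. The control is the entire protocol, including the code.

**Problem 1 (Optimal Regeneration of a Mutable State).** *Minimize $J=c_0W+c_1A+c_2R$ over all achievable triples.*

### A. Feasibility and system dimensioning

Let $\mathcal R(\theta)$ be the set of triples in $\mathbb R_+^3$ that satisfy $W\ge1-\theta$ and (1) for all $\sigma\ge0$. Since $\kappa^vW$ decreases with $v$, the inequalities (1) are equivalent to
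$$
L_{h,\sigma}:=\theta^\sigma\kappa^{\sigma+1}A+W\sum_{v=h+1}^{\sigma}\theta^{v-1}\kappa^v+R\sum_{v=1}^{\sigma}\theta^{v-1}q_v\ \ge\ \theta^h,\qquad 0\le h\le\sigma. \tag{4}
$$
For integers $j\ge0$ and $s\ge1$, let $V_\theta(j,s)$ be the triple
$$
W=\frac{1-\theta}{\kappa^{j}},\qquad R=\frac{\theta^j(1-\kappa^2\theta)}{\kappa\,\big(1-(\kappa^2\theta)^s\big)},\qquad A=\frac{W+(1-\kappa^s)R}{1-\kappa\theta}. \tag{5}
$$
These will be the operating points of the threshold policies.

### B. Relaxed problem

We first minimize $J$ over $\mathcal R(\theta)$, which is a linear program. Besides its value, we need to know how its multipliers move with $\theta$.

**Lemma 3.** *For every $\theta\in(0,1)$ one can choose a pair $(j,s)$ and finitely many multipliers $\lambda_0,\lambda_{h,\sigma}\ge0$ such that:*

*i. $J=\lambda_0W+\sum\lambda_{h,\sigma}L_{h,\sigma}$ identically in $(W,A,R)$;*

*ii. $J(V_\theta(j,s))=\lambda_0(1-\theta)+\sum\lambda_{h,\sigma}\theta^h$;*

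*iii. the probability laws on $v\ge1$ given by*
$$
p_\theta(v)=\frac{\theta^{v-1}\kappa^v}{c_1}\sum_h\lambda_{h,v-1},\qquad
\pi_\theta(v)=\frac{\theta^{v-1}q_v}{c_2}\sum_{\sigma\ge v}\sum_h\lambda_{h,\sigma}
$$
*are stochastically nondecreasing in $\theta$.*

Part iii provides exactly the order required by Lemma 2.

## V. Solution

### A. Regeneration plans

A freshly written version is not in the steady state of a regenerating code. We therefore let the amount of repair, and the load on each helper, vary with time.

A *plan* consists of nonnegative numbers $a_l$ and $w_{l,t}$ for $l\ge-1$, with $w_{l,t}=0$ for $t\le l$. Put $\Gamma_t=\sum_lw_{l,t}$ and $l^+=\max\{l,0\}$. The plan is run in slots $0,\dots,K-1$ on disjoint groups $G_{-1},G_0,\dots,G_{K-1}$ of $N$ servers each.

- Group $G_l$ is complete at the start of slot $l^+$. A server leaves its group when it fails.
- Each member of $G_l$ stores $a_l/N$ units of data. The members of $G_{-1}$ have theirs from the start.
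- In slot $t$, each remaining member of $G_l$, $l<t$, sends $w_{l,t}/(N^2\kappa^{t-l^+})$ units to every member of $G_t$.

The expected traffic in slot $t$ is therefore $\Gamma_t$.

For a *depth* $s\in\{1,2,\dots,\infty\}$, and sequences $x$ that vanish at negative times, define
$$
f_s(v)=\kappa^v\big(1-\kappa^{\min\{v,s\}}\big),\qquad (\mathcal Tx)(t)=\kappa\sum_{v=0}^{s-1}\kappa^{2v}x(t-v).
$$
For $t\ge l^+$, put $P_{-1}(t)=a_{-1}\kappa^t$ and $P_l(t)=\Gamma_lf_s(t-l)$ if $l\ge0$. Put $P_l(t)=0$ for $t<l^+$. The plan is *balanced* if
$$
a_l\ge(1-\kappa^s)\Gamma_l\quad(l\ge0),\qquad \mathcal Tw_{l,\cdot}\le P_l\quad(l\ge-1). \tag{6}
$$

The *flow graph* has a vertex for each group member and each slot in which it stores data. Members of $G_{-1}$ also have a vertex in slot $-1$. The throughput of a vertex is limited by the server's storage. Successive vertices of one server are joined by edges of unlimited capacity. A transfer in slot $t$ is an edge from the sender's vertex of slot $t-1$ to the receiver's vertex of slot $t$.

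**Lemma 4.** *Fix a balanced plan, $K$ and $\eta>0$. With probability tending to one as $N\to\infty$, the following holds for all $-1\le e<\tau\le K$. There is a flow from the vertices of slot $e$ to the slot-$(\tau-1)$ vertices of the members remaining at the start of slot $\tau$, of value at least $(1-\eta)\Phi(e,\tau)$, where*
$$
\Phi(e,\tau)=\sum_{l\le e}a_l\kappa^{\tau-l^+}+\sum_{e<l<\tau}P_l(\tau).
$$

### B. Blind writes

The *threshold policy* $(j,s)$ treats each version separately, with its size as the unit. The version is written with redundancy factor $\kappa^{-j}$ and undergoes $j$ faults without repair. If it is still current, the policy starts the plan defined recursively by
$$
a_{-1}=1,\qquad w_{l,\cdot}=\mathcal T^{-1}P_l\quad(l\ge-1),\qquad a_l=(1-\kappa^s)\Gamma_l\quad(l\ge0). \tag{7}
$$
Thus a newcomer keeps a fraction $1-\kappa^s$ of what it downloads. The data of a version are erased when it is overwritten.

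**Lemma 5.** *For a single class of persistence $\theta$, the point $V_\theta(j,s)$ is achievable. It is approached by the policy $(j,s)$, with arbitrarily small margins and arbitrarily rare restarts.*

We can now state the main result.

**Theorem 1.** *With blind writes, the set of achievable triples is*
$$
\beta_1\mathcal R(\theta_1)+\dots+\beta_m\mathcal R(\theta_m).
$$
*Moreover, $\mathcal R(\theta)$ is the closed convex hull of the sets $V_\theta(j,s)+\mathbb R_+^3$. In particular, linear codes that never mix blocks or versions approach every achievable triple.*

**Theorem 2.** *With blind writes, Problem 1 is solved by applying one threshold policy to each class. For a class of persistence $\theta$, put $\hat c=c_1/(1-\kappa\theta)$. An optimal depth is any minimizer $s^*$ of*
$$
\rho_s=\big(c_2+\hat c\,(1-\kappa^s)\big)\frac{1-\kappa^2\theta}{\kappa\big(1-(\kappa^2\theta)^s\big)},
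$$
*and an optimal threshold is*
$$
j^*=\min\Big\{j\ge0:\ (\kappa\theta)^j\le\frac{(c_0+\hat c)(1-\kappa)}{\kappa\rho_{s^*}}\Big\}.
$$

The next consequence concerns small, frequent faults. The parameter $\nu$ is the ratio of the overwrite rate to the failure rate.

**Corollary 1.** *Consider blind writes and one class with $\theta=\kappa^\nu$, where $\nu>0$ is fixed. With the infimum taken over all achievable triples,*
$$
\lim_{\kappa\to1}\frac{\inf(W+R)}{1-\kappa}=(1+\nu)(2+\nu)^{1/(1+\nu)}. \tag{8}
$$

### C. Differential writes

Theorem 1 rests on the fact that an expired version contaminates the symbols containing it. A writer that knows the old version can have it removed from every linear parity. We now determine what this is worth when write traffic is not charged, so that achievability refers to pairs $(A,R)$.

Overwrites need not be memoryless in this subsection. After slot $0$, each block has a stationary sequence of overwrite times whose law depends only on its class. These sequences are independent of each other, of the faults and of the contents. Let $U(\sigma)$ be the expected fraction of the state left unchanged during $\sigma$ consecutive slots. For the model of Sec. III, $U(\sigma)=\sum_k\beta_k\theta_k^\sigma$. If each block is dumped every $D$ slots with a uniformly random phase, then $U(\sigma)=(1-\sigma/D)^+$.

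**Theorem 3.** *With differential writes and uncharged write traffic, $(A,R)$ is achievable if and only if*
$$
F(\sigma):=\kappa^{\sigma+1}A+R\sum_{v=1}^{\sigma}q_v\ \ge\ U(\sigma)\qquad\text{for all }\sigma\ge0. \tag{9}
$$

**Corollary 2.** *In the setting of Theorem 3, the least possible storage is $A=1/\kappa$. For one memoryless class, $(1/\kappa,0)$ is achievable if and only if $\theta\le\kappa$. For periodic dumps, it is achievable if and only if $D\le1/(1-\kappa)$. With blind memoryless writes, every achievable triple has $R>0$.*

So, with differential writes, dumping each block once per mean server lifetime makes repair traffic asymptotically unnecessary. Protocols that code each version separately are blind. Hence, for memoryless overwrites, they cannot attain $R=0$, and the separation in Theorem 1 fails for differential writes.

## VI. Numerical Results

The values in this section are evaluations of the formulas above. They describe the large-system limit.

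First let $\theta=\kappa^\nu$ and $\kappa\to1$, with $\kappa^{-j}\to\ell$ and $\kappa^s\to z$. Measured per mean server lifetime, the points (5) converge to
$$
W=\nu\ell,\qquad R=\frac{(2+\nu)\,\ell^{-\nu}}{1-z^{2+\nu}},\qquad A=\frac{\nu\ell+(1-z)R}{1+\nu}.
$$
As $\nu\to0$ this gives $R=A^2/(2(A-1))$ for $1<A\le2$. That is the tradeoff of [2] for $k=d=n-1$ and $n\to\infty$.

A natural baseline encodes each version with a fixed regenerating code on this curve and repairs every failure. Its total traffic is $\nu A+A^2/(2(A-1))$, whose minimum is $\nu+1+\sqrt{2\nu+1}$. The optimum (8) is $\nu+1+\ln\nu+o(1)$ as $\nu\to\infty$. Table II shows both values after subtracting the traffic $\nu$ needed to write each version once.

**Table II. Traffic spent on reliability, per bit of state and server lifetime**

| $\nu$ | $\to0$ | $1$ | $10$ | $10^2$ | $10^4$ |
|---|---|---|---|---|---|
| fixed regenerating code | 2 | 2.73 | 5.58 | 15.18 | 142.42 |
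| optimum (8) | 2 | 2.46 | 3.79 | 5.73 | 10.21 |

The threshold policy reduces the growth from a square root to a logarithm, and no blind protocol can remove the logarithm.

Next take $\kappa=0.78$, which corresponds to the fault of 11 servers out of 50 considered in [1], and let $\theta=0.5$. The policies $(1,1)$, $(2,2)$ and $(3,3)$ give $(W,A,R)=(0.64,1.28,0.64)$, $(0.82,1.51,0.25)$ and $(1.05,1.83,0.11)$. With uncharged differential writes, $R=0$ is achievable already at $A=1/\kappa\approx1.28$.

## VII. Conclusions

For large systems with random faults and blind memoryless writes, we have determined the cost of keeping a changing state available, over all codes and protocols of the model. An age threshold policy is optimal, and data with different overwrite rates should be coded separately. If writers know what they replace and write traffic is free, joint coding changes the tradeoff, which we have also determined.

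Several questions remain open. We do not know whether separation persists for blind writes whose rates are unknown or whose times are not memoryless. For differential writes our construction uses a very large write traffic, and the full three-dimensional region is unknown. Finally, we assumed functional repair completed between two faults. Exact repair, worst-case faults, and failures during a transfer as modelled in [1] are not covered.

## Appendix

We use the following result.

**Random linear coding [18].** *Consider a finite acyclic network with unit-capacity edges, independent sources of symbols from a finite field, and one sink. Suppose that, for every set of sources, every cut separating it from the sink has capacity at least its total number of symbols. Let each edge carry an independent, uniformly random linear combination of the symbols available at its tail. Then the probability that the sink can decode all sources tends to one as the field size grows.*

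To apply it to a flow graph, split each vertex into two, joined by one edge per stored symbol. Replace every other edge by parallel unit edges, using sufficiently many where the capacity is unlimited.

We also use the identity
$$
f_s(v+1)-\kappa f_s(v)=(1-\kappa)\kappa^{2v+1}\mathbf 1\{v<s\},\qquad v\ge0. \tag{10}
$$
Since $f_s(0)=0$, multiplying by $x^v$ and summing gives, for $0<x\le1$,
$$
\sum_{v\ge1}x^{v-1}f_s(v)=\frac{\kappa(1-\kappa)}{1-\kappa x}\sum_{v=0}^{s-1}(\kappa^2x)^v. \tag{11}
$$

### Proof of Lemma 1

Given the history, the versions are independent and uniform, and every string is a function of them with a fixed length. Let $\bar g^{\,t}(v)$ be the expectation of $g_i(v)$ after the store step of slot $t$. We follow $g_i(v)$ from slot $t-1$ to slot $t\ge1$.

*Fault.* The intersection of $S_v$ with the set of survivors has the law of $S_{v+1}$. So the expectation of $g_i(v)$ after the fault is $\bar g^{\,t-1}(v+1)$.

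*Write.* Suppose that block $i$ is not overwritten. The new versions and their messages are independent of the old versions and of the stored strings. Let $Z'$ list the unchanged blocks preceding $i$. In terms of the variables before the write, the new mutual information in (2) is
$$
I(Z_i;Y_S\mid Z')=I(Z_i;Y_S,Z')\le I(Z_i;Y_S,Z_{<i})=I(Z_i;Y_S\mid Z_{<i}).
$$
Thus $g_i(v)$ does not increase. This case has probability $\theta$, independently of the past.

If block $i$ is overwritten, the mutual information is at most $b_i$. It is also at most the number of bits that the block's writer sends into $S$. Let $W_i^t$ be the expected number of bits written for the block in slot $t$. This case then contributes at most $\min\{(1-\theta)b_i,\kappa^vW_i^t\}$ to the expectation.

*Repair and store.* The increase in the repair step defines $R_i(v)$. By data processing, the store step does not increase $g_i(v)$.

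Average over the slots, using $\bar g^{\,0}(v)\le b_i$. With $\bar g(v)=\kappa^vA_i(v)$ we obtain
$$
\bar g(v)\le\theta\,\bar g(v+1)+\min\{(1-\theta)b_i,\kappa^vW_i\}+q_vR_i(v)+b_i/T. \tag{12}
$$
The survivors of one fault have the law of $S_1$, so Fano's inequality gives $\bar g^{\,t}(1)\ge(1-\delta)b_i$ for every $t$. Iterate (12) for $v=1,\dots,\sigma$, taking the first term of the minimum for $v\le h$ and the second for $v>h$. Since $\sum_{v=1}^h\theta^{v-1}(1-\theta)=1-\theta^h$, this gives (3).

Finally, after the store step, $b_i-g_i(1)$ is nonnegative and has expectation at most $\delta b_i$. If the block was overwritten in that slot, $g_i(1)$ is at most the number of bits its writer sent. Hence $W_i^t\ge(1-\theta)b_i-\delta b_i$. ∎

### Proof of Lemma 2

Let $\varphi_0,\varphi_1,\dots$ be nondecreasing functions of $v$ with values in $[0,L]$. Extend $(\pi_i)$ by repeating its last term. The stochastic order gives $\langle\pi_i,\varphi_i\rangle\ge\langle\pi_{i+1},\varphi_i\rangle$. Therefore
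$$
\sum_i\langle\pi_i,\varphi_{i-1}-\varphi_i\rangle\le\sum_i\big(\langle\pi_i,\varphi_{i-1}\rangle-\langle\pi_{i+1},\varphi_i\rangle\big)\le L. \tag{13}
$$
The same holds for $(p_i)$.

Fix a history and a message $X$ of $L$ bits from server $u$ to server $u'$. It changes the mutual information in (2) only if $u'\in S_v$ and $u\notin S_v$. This event has probability $q_v$. With $Y$ denoting the holdings just before the message, set
$$
\varphi_i(v)=\mathbb E\big[H(X\mid Y_{S_v},Z_{\le i})\ \big|\ u'\in S_v,\ u\notin S_v\big].
$$
The conditioned sets can be coupled so that they shrink as $v$ grows. Hence $\varphi_i$ is nondecreasing. By the chain rule, the message increases $g_i(v)$ by exactly $q_v(\varphi_{i-1}(v)-\varphi_i(v))$. Apply (13), sum over the messages and average to get the second claim.

For the first claim, consider the holdings after a store step and set
$$
\varphi_i(v)=\kappa^{-v}\,\mathbb E\,H(Y_{S_v}\mid Z_{\le i})=\sum_{u=1}^n\mathbb E\,H\big(Y_u\mid Y_{S_v\cap\{1,\dots,u-1\}},Z_{\le i}\big).
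$$
The second expression is nondecreasing in $v$ and at most the number of stored bits. Also $\kappa^{-v}g_i(v)=\varphi_{i-1}(v)-\varphi_i(v)$. Apply (13) and average. ∎

### Proof of Lemma 3

*Tight constraints.* Let $0\le h\le\sigma$ with $h\in\{j-1,j\}$ and $\sigma\in\{s-1,s\}$. We claim that (4) is an equality at $V_\theta(j,s)$. Substitute the value of $A$ from (5), and note that
$$
\frac{\theta^\sigma\kappa^{\sigma+1}}{1-\kappa\theta}=\sum_{v>\sigma}\theta^{v-1}\kappa^v.
$$
By (11),
$$
L_{h,\sigma}=\frac{\theta^h\kappa^{h+1}W}{1-\kappa\theta}+R\sum_{v\ge1}\theta^{v-1}f_s(v)=\frac{(1-\theta)\theta^h\kappa^{h+1-j}+(1-\kappa)\theta^j}{1-\kappa\theta}.
$$
For both values of $h$ this equals $\theta^h$.

*Choice of $s$.* The ratio of the coefficients of $R$ and $A$ in $L_{h,\sigma}$ is
$$
Q(\sigma)=\kappa^{-\sigma-1}\sum_{v=1}^\sigma\theta^{v-1-\sigma}q_v.
$$
It increases strictly from $Q(0)=0$ to infinity, and it is nonincreasing in $\theta$. So there are unique $s\ge1$ and $\xi\in(0,1]$ with
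$$
(1-\xi)Q(s-1)+\xi Q(s)=c_2/c_1,
$$
and $s+\xi$ is nondecreasing in $\theta$. Put
$$
\Lambda_{s-1}=\frac{c_1(1-\xi)}{\theta^{s-1}\kappa^s},\qquad \Lambda_s=\frac{c_1\xi}{\theta^s\kappa^{s+1}}.
$$
Suppose that the multipliers are supported on $\sigma\in\{s-1,s\}$ and satisfy $\sum_h\lambda_{h,\sigma}=\Lambda_\sigma$. Then $A$ and $R$ have coefficients $c_1$ and $c_2$ in $\sum\lambda_{h,\sigma}L_{h,\sigma}$.

*Choice of $j$.* For $j\in\{1,\dots,s\}$ and $y\in[0,1]$, assign a fraction $1-y$ of $\Lambda_\sigma$ to $h=j-1$ and a fraction $y$ to $h=\min\{j,\sigma\}$. As $j-1+y$ runs from $0$ to $s$, the coefficient of $W$ moves continuously from some value $\bar c$ to $0$.

If $c_0\le\bar c$, choose $j$ and $y$ so that this coefficient equals $c_0$, and put $\lambda_0=0$. Otherwise assign all the weight to $h=0$, and put $j=0$ and $\lambda_0=c_0-\bar c$. Part i holds in both cases. Every constraint with a positive multiplier is tight at $V_\theta(j,s)$, including $W\ge1-\theta$ when $j=0$. This gives part ii.

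*Monotonicity.* The law $p_\theta$ has mass $1-\xi$ at $s$ and $\xi$ at $s+1$. It therefore increases stochastically with $s+\xi$.

The law $\pi_\theta$ has support $\{1,\dots,s\}$. Let $\xi_v$ be $s+\xi-v-1$ clipped to $[0,1]$. For all $v\ge1$,
$$
\pi_\theta(v+1)=\pi_\theta(v)\,\frac{q_{v+1}}{q_v}\cdot\frac{\theta\xi_v}{(1-\xi_v)\kappa\theta+\xi_v}.
$$
The last factor is nondecreasing in $\theta$ and in $\xi_v$, and $\xi_v$ is nondecreasing in $\theta$. Hence, for $\theta<\theta'$, the support of $\pi_{\theta'}$ contains that of $\pi_\theta$, and $\pi_\theta/\pi_{\theta'}$ is nonincreasing on it. This implies the stochastic order. ∎

### Proof of Lemma 4

Fix $e$ and $\tau$. For a group member $u$, let $d(u)$ be the slot in which it fails, truncated at $\tau$. Thus $\Pr\{d(u)\ge t\}=\kappa^{t-l^+}$ for $u\in G_l$ and $l^+\le t\le\tau$.

Fix a small $\zeta>0$. With probability tending to one, all the counts $|\{u\in G_l:d(u)=t\}|$ lie within a factor $1\pm\zeta$ of their means. This holds for all $\tau\le K$ at once. Assume this event.

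Call a transfer from $u$ to $u'\in G_{l'}$ *active* if $e<l'<\tau$ and
$$
d(u)<\min\{d(u'),\,l'+s\}.
$$
Put $y_l(t)=P_l(t)/(N\kappa^{t-l^+})$. By (6), $y_l(t)$ is at most the storage $a_l/N$.

*Incoming capacity.* Let $u\in G_l$ with $e<l<\tau$ and $d(u)=t$. Its active senders in $G_{l'}$, $l'<l$, are those with $l\le d<\min\{t,l+s\}$. Their mean number is $N\kappa^{l-l'^+}(1-\kappa^{\min\{t-l,s\}})$. So the active capacity entering $u$ is within a factor $1\pm\zeta$ of
$$
\sum_{l'}\frac{w_{l',l}}N\big(1-\kappa^{\min\{t-l,s\}}\big)=y_l(t).
$$

*Outgoing capacity.* Let $u\in G_l$, for any $l$, have $d(u)=t<\tau$. Its active receivers lie in groups $l'$ with $t-s<l'\le t$, and have $d>t$. So the active capacity leaving $u$ is at most $1+\zeta$ times
$$
\sum_{t-s<l'\le t}\frac{w_{l,l'}}{N^2\kappa^{l'-l^+}}\,N\kappa^{t+1-l'}=\frac{(\mathcal Tw_{l,\cdot})(t)}{N\kappa^{t-l^+}}\le y_l(t).
$$
A server with $d(u)=\tau$ has no active outgoing transfer.

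*The flow.* Let $\gamma=(1-\zeta)/(1+\zeta)$. Supply each vertex of slot $e$ with an amount equal to its storage. Load each active transfer into $G_l$ at a fraction $\gamma^{l+1}$ of its capacity.

A member of $G_l$ with $l\le e$ sends at most $(1+\zeta)\gamma\,y_l(t)\le a_l/N$. A member with $l>e$ receives between $(1-\zeta)\gamma^{l+1}y_l(t)$ and $y_l(t)$, which fits in its storage. It sends at most
$$
(1+\zeta)\gamma^{l+2}y_l(t)=(1-\zeta)\gamma^{l+1}y_l(t).
$$
So no server sends more than it has received. Group $G_l$ has at least $(1-\zeta)N\kappa^{\tau-l^+}$ members with $d=\tau$. Over all groups $l<\tau$, these members hold at least $(1-\zeta)^2\gamma^K\Phi(e,\tau)$.

Removing the excess at the other servers, in reverse topological order, leaves a flow of that value. Choose $\zeta$ so that $(1-\zeta)^2\gamma^K\ge1-\eta$. ∎

### Proof of Lemma 5

*The plan is balanced.* The equation $\mathcal Tx=y$ is equivalent to
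$$
\kappa x(t)=y(t)-\kappa^2y(t-1)+\kappa^{2s+1}x(t-s). \tag{14}
$$
Hence $x\ge0$ whenever $y\ge0$ and $y(t)\ge\kappa y(t-1)$. The sequence $P_{-1}$ has this property, and by (10) so does $P_l$ when $\Gamma_l\ge0$. Since $P_l(t)=0$ for $t\le l$, the number $\Gamma_t$ depends only on the $\Gamma_l$ with $l<t$. By induction, (7) defines a nonnegative plan, and (6) holds with equality.

Let $P=\sum_lP_l$. Summing (7) over $l$ gives $\mathcal T\Gamma=P$. By (10), for $t\ge0$,
$$
P(t+1)=\kappa P(t)+(1-\kappa)(\mathcal T\Gamma)(t)=P(t).
$$
As $P(0)=1$, we conclude that
$$
\Phi(-1,t)=(\mathcal T\Gamma)(t)=1\qquad(t\ge0). \tag{15}
$$

*Nominal costs.* Equation (15) gives $\Gamma_t\le1/\kappa$ and
$$
(1-\theta)\sum_{t\ge0}\theta^t\Gamma_t=\Big(\kappa\sum_{v=0}^{s-1}(\kappa^2\theta)^v\Big)^{-1}.
$$
At age $r$, a version has repair traffic $\Gamma_{r-j}$ and expected storage
$$
\kappa^{r-j}+(1-\kappa^s)\sum_{0\le l\le r-j}\kappa^{r-j-l}\Gamma_l.
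$$
At age $0$ it also has write traffic $\kappa^{-j}$. The law of the age of the current version converges to $(1-\theta)\theta^r$. Averaging the costs against this law gives (5).

*Implementation.* Fix $\eta$ and $K$. For a block of $b$ field symbols, let one unit be $b/(1-\eta)$ symbols, and round all capacities up. The writer sends $1/N$ units to each of $\lceil(1+\eta)N\kappa^{-j}\rceil$ servers. With probability tending to one, at least $N$ of them survive $j$ faults. Exactly $N$ of these form $G_{-1}$, and the others erase their data. The plan is then run for $K$ slots. All symbols are random linear combinations.

Up to the start of the plan, the survivors hold at least one unit received directly from the writer. Afterwards, Lemma 4 and (15) give a flow of at least $b$ symbols to the survivors of every fault. The random linear coding result therefore applies throughout.

If the version reaches age $j+K$, its holders send their symbols to one server. That server decodes and starts a new cycle in place of the writer, and these transfers count as repair traffic. The expected cost of any slot is bounded independently of $K$. Restarts therefore change the average rates by $O(\theta^K)$.

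Choose $\eta$ small, then $K$ and $T$ large. For any $M$, choose in turn $N$, $b$ and the field size large, with enough servers for the groups. Rounding becomes negligible. A union bound over blocks and slots makes the failure probability arbitrarily small. ∎

### Proof of Theorem 1

Let $\mathcal C(\theta)$ be the closed convex hull in the statement, and let $\mathcal C=\sum_k\beta_k\mathcal C(\theta_k)$. Blocks can be split into parts that use different policies. So Lemma 5 shows that every point of $\mathcal C$ is achievable.

The sets $\mathcal C(\theta)$ and $\mathcal C$ are closed, convex and upward closed in $\mathbb R_+^3$. A point of $\mathbb R_+^3$ outside such a set is strictly separated from it by a nonnegative price vector. Slightly increasing all prices preserves the separation. Hence positive prices suffice to test membership.

Fix positive prices, and let $J^*(\theta)$ be the value in Lemma 3.ii. Consider any protocol as in Lemma 1. Multiply the inequalities for block $i$ by the multipliers for $\theta(i)$, and add them:
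$$
c_0W_i+c_1\sum_vp_{\theta(i)}(v)A_i(v)+c_2\sum_v\pi_{\theta(i)}(v)R_i(v)\ \ge\ b_i\Big(J^*(\theta(i))-C(\delta+1/T)\Big).
$$
Here $C$ depends only on the prices, on $\kappa$ and on $\theta_1,\dots,\theta_m$. The blocks are ordered by nonincreasing persistence, so Lemma 3.iii allows us to apply Lemma 2. Summing over $i$ and dividing by $B$ gives
$$
c_0W+c_1A+c_2R\ge\sum_k\beta_kJ^*(\theta_k)-C(\delta+1/T).
$$
Every achievable triple thus costs at least $\sum_k\beta_kJ^*(\theta_k)$, which is the cost of a point of $\mathcal C$. This holds for all positive prices, so the triple belongs to $\mathcal C$.

It remains to show that $\mathcal C(\theta)=\mathcal R(\theta)$. By parts i and ii of Lemma 3, each point of $\mathcal R(\theta)$ costs at least $J^*(\theta)$. Hence $\mathcal R(\theta)\subseteq\mathcal C(\theta)$.

Conversely, each point of $\mathcal C(\theta)$ is achievable for a single class. Sum the inequalities of Lemma 1 over the blocks, and apply Lemma 2 with all laws equal to one point mass. Letting $T\to\infty$ and $\varepsilon\to0$ gives $W\ge1-\theta$ and (4). ∎

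### Proof of Theorem 2 and Corollary 1

By the preceding proof, the minimum of $J$ is attained at one point $V_\theta(j,s)$ per class. From (5),
$$
J(V_\theta(j,s))=(c_0+\hat c)(1-\theta)\kappa^{-j}+\theta^j\rho_s.
$$
So $s$ must minimize $\rho_s$. The expression is convex in $j$. Its increment from $j$ to $j+1$ is nonnegative exactly when the inequality defining $j^*$ holds. This proves Theorem 2.

In (5), $R$ decreases with $s$. Theorem 1 therefore gives
$$
\inf(W+R)=\min_{j\ge0}\Big\{(1-\theta)\kappa^{-j}+\theta^j\,\frac{1-\kappa^2\theta}\kappa\Big\}.
$$
Put $\ell=\kappa^{-j}$ and divide by $1-\kappa$. As $\kappa\to1$, the admissible values of $\ell$ become dense in $[1,\infty)$. The coefficients of $\ell$ and $\ell^{-\nu}$ tend to $\nu$ and $2+\nu$. The limit is thus the minimum of $\nu\ell+(2+\nu)\ell^{-\nu}$. It is attained at $\ell^{1+\nu}=2+\nu$ and equals (8). ∎

### Proof of Theorem 3

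*Necessity.* Fix $\sigma$ and $t\ge\sigma$. Let $Z$ consist of the blocks not overwritten in slots $t-\sigma+1,\dots,t$. Let $Z'$ consist of all other versions written up to slot $t$. The writers' messages in those $\sigma$ slots are functions of $Z'$.

Call a server *lasting* in slot $t'$ if it survives the faults of slots $t',\dots,t$. Let $X$ consist of:

- the strings retained in slot $t-\sigma$ by lasting servers;
- the messages sent in slots $t-\sigma+1,\dots,t$ from non-lasting to lasting servers.

A server that becomes lasting has just been replaced, so it starts empty. By induction over the messages, the history, $Z'$ and $X$ determine everything held by lasting servers. In particular, they determine the strings that survive slot $t$.

Given the history, $Z$ is uniform and independent of $Z'$. With $\delta$ as in Lemma 1, Fano's inequality shows that the expected length of $X$ is at least $(U(\sigma)-\delta)B$.

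Lengths are chosen independently of future faults. So a bit retained in slot $t-\sigma$ belongs to $X$ with probability $\kappa^{\sigma+1}$. A bit sent in slot $t-v+1$ belongs to it with probability $q_v$. Averaging over $t$, and letting $T\to\infty$ and $\varepsilon\to0$, gives (9).

*Stationary plans.* Suppose that $(1-\kappa)A\ge(1-\kappa^s)R$, where $s$ may be infinite. Let $\omega=\mathcal T^{-1}f_s$. By (14), $\omega\ge0$ and $\omega(0)=0$. Summing $\mathcal T\omega=f_s$ and using (11) at $x=1$ gives $\sum_v\omega(v)=1$. For $l,t\ge0$, define
$$
a_{-1}=\kappa A,\qquad a_l=(1-\kappa)A,\qquad w_{l,t}=R\,\omega(t-l),\qquad w_{-1,t}=R\sum_{v>t}\omega(v).
$$
Then $\Gamma_t=R$, and the expected storage is $A$ in every slot. The plan is balanced, because $\mathcal Tw_{l,\cdot}=P_l$ for $l\ge0$ and
$$
(\mathcal Tw_{-1,\cdot})(t)\le R\sum_{v>t}f_s(v)\le\frac{R(1-\kappa^s)\kappa^{t+1}}{1-\kappa}\le A\kappa^{t+1}=P_{-1}(t).
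$$
With $\sigma=\tau-1-e$, the value in Lemma 4 is
$$
\Phi=\kappa^{\sigma+1}A+R\sum_{v=1}^\sigma f_s(v).
$$
It equals $F(\sigma)$ for $\sigma\le s$. If $(1-\kappa)A=(1-\kappa^s)R$, it is constant for $\sigma\ge s-1$.

*Choice of plan.* Let $(A,R)$ satisfy (9). We may assume $R\le A$. Indeed, at $R=A$ the function $F$ is nondecreasing and $F(0)\ge U(0)=1$, so (9) still holds.

If $R\le(1-\kappa)A$, use the plan with $s=\infty$, for which $\Phi=F(\sigma)$.

Otherwise there is $s\ge1$ with $1-\kappa^s\le(1-\kappa)A/R\le1-\kappa^{s+1}$. Write $(A,R)=(A',R')+(A'',R'')$ with nonnegative terms satisfying
$$
(1-\kappa)A'=(1-\kappa^s)R',\qquad (1-\kappa)A''=(1-\kappa^{s+1})R''.
$$
Run the two corresponding plans on disjoint servers. Their values add up to $\Phi=F(\min\{\sigma,s\})$.

Since $U$ is nonincreasing, in both cases
$$
\Phi\ge U(\sigma)\quad\text{and}\quad\Phi\ge\kappa^{K+1}A\qquad(0\le\sigma\le K). \tag{16}
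$$

*The code.* Let one unit be the state size divided by $(1-\eta)^2$. Work in cycles of $K+1$ slots, numbered $-1,\dots,K-1$. Writers send both the old and the new version to every server.

In slot $-1$, one server gathers all stored symbols and recovers the current state. For each plan, it sends $a_{-1}/N$ units of random combinations of the state to each of $\lceil(1+\eta)N/\kappa\rceil$ servers. All other data are erased. With probability tending to one, at least $N$ of these servers survive, and $N$ survivors form $G_{-1}$. This step adds $O(1/K)$ to the repair rate.

In slots $0,\dots,K-1$ the plans are run with random linear coding. When a block is overwritten, each server first subtracts the old version's contribution from its symbols. It can do so because the coefficients are determined by the history. At the store step, it includes the new version in its random combinations.

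By linearity, the stored symbols are those of the flow graph with all expired versions set to zero. Each current version is a source attached to all vertices of its entry slot. That is the slot in which it was written, or $-1$ if it was written earlier.

Consider decoding after the fault of slot $\tau-1$. Take a nonempty set of sources, and let $e$ be its latest entry slot. None of its blocks was overwritten in the last $\sigma=\tau-1-e$ slots. By the law of large numbers and (16), such blocks form a fraction of the state that is at most
$$
U(\sigma)+\eta\kappa^{K+1}A\le(1+\eta)\Phi.
$$
This holds for all windows of the horizon at once, with probability tending to one as $M\to\infty$.

On the other hand, a cut separating the set from the survivors separates its latest source from them. By Lemma 4, its capacity is at least $(1-\eta)\Phi$ units. That is at least $(1+\eta)\Phi$ times the state size. The hypothesis of the random linear coding result is therefore met.

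Choose $\eta$, $K$, $T$, $M$, $N$, the number of symbols and the field size, in this order. The rates then approach $(A,R)$, and the failure probability is arbitrarily small. ∎

### Proof of Corollary 2

Taking $\sigma=0$ in (9) gives $A\ge1/\kappa$, and $A=R=1/\kappa$ satisfies (9). At $(1/\kappa,0)$, condition (9) reads $U(\sigma)\le\kappa^\sigma$. For $U(\sigma)=\theta^\sigma$ this means $\theta\le\kappa$.

For periodic dumps, $\sigma=1$ requires $D\le1/(1-\kappa)$. This is also sufficient, because then $1-\sigma/D\le1-\sigma(1-\kappa)\le\kappa^\sigma$.

For blind writes, take any point of $\mathcal R(\theta)$ and choose $\sigma$ with $\kappa^{\sigma+1}A<1$. Inequality (4) with $h=\sigma$ forces $R>0$. Theorem 1 extends this to several classes. ∎
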